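\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\br}{\bm r}\newcommand{\bv}{\bm v}\newcommand{\bu}{\bm u}
\newcommand{\bg}{\bm g}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\bn}{\bm n}\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}
\newcommand{\cS}{\mathcal S}\newcommand{\eps}{\varepsilon}

\title{Exact Rendezvous Thresholds for the Time-Free Pursuit-Evasion Game\\ in Nonlinear Keplerian Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much propulsion a pursuer needs to force capture in the full three-dimensional two-body problem. Both players must stay on or above the surface of the central body. They start at distinct positions on Keplerian orbits that clear this surface. The final time is free, information is perfect, and capture is exact. When thrust or control energy is limited, every advantage of the pursuer, however small, forces rendezvous from all such elliptic, parabolic, and hyperbolic orbits, and every advantage of the evader prevents interception. When only the total $\Delta v$ is limited and the evader starts on an elliptic or parabolic orbit, the threshold for rendezvous is exactly the evader's $\Delta v$ plus the classical time-free cost of transfer to the evader's initial orbit. For a hyperbolic evader, two-sided bounds are proved, and each bound can be strict. The strategies are constructive and involve no linearization. The fuel-limited pursuer flies images of the evader's past trajectory under symmetries of the Kepler problem, which removes any time lag at arbitrarily small extra cost.
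\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}[nosep]
\item Global capture conditions are proved for the nonlinear game with free final time.
\item Any advantage in thrust or energy forces rendezvous when fuel is not limited.
\item For a non-hyperbolic evader, the $\Delta v$ rendezvous game reduces exactly to an orbit transfer problem.
\end{itemize}

\section{Introduction}\label{sec1}

The first question about a pursuit-evasion game is whether capture can be forced at all. Isaacs \cite{isaacs} called this the game of kind. For two spacecraft it is a question of design: given the initial orbits and the propulsion of the evader, how much propulsion must the pursuer carry?

Most analytical work treats relative motion near a reference orbit. Anderson and Grazier \cite{anderson} studied the barrier between two low-thrust spacecraft. Fu et al.\ \cite{fu} solved the Riccati equation of the linear quadratic game in closed form for elliptic, parabolic, and hyperbolic reference orbits. In their simulations, a pursuer with a modestly smaller control weight captures the evader near all three types of conic. They do not prove a capture condition, and they name the linear dynamics as a limitation. Their paper is the starting point of this one. More recently, Iskender \cite{iskender} obtained exact one-sided certificates for an open-loop game with linear relative dynamics. Eddy et al.\ \cite{eddy} found by extensive simulation of the Clohessy-Wiltshire equations that the ratio of propellant budgets decides most encounters.

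For the nonlinear dynamics, saddle-point trajectories are computed numerically \cite{pontani,horie}, and the pursuer is given the larger thrust in the expectation that the game will end. This expectation needs proof, because the difference between the gravitational accelerations of the players can exceed the thrust margin by orders of magnitude. Games with limited $\Delta v$ were studied by Venigalla and Scheeres \cite{venigalla} and by Ma and Zhang \cite{ma}, and Morgan \cite{morgan} proposed an interception criterion based on inclusion of attainable sets. We know of no earlier global threshold for the nonlinear game in which both players may react to each other indefinitely. The contributions of this paper are listed below. They concern exact capture with free final time, from initial orbits that clear the central body.
\begin{enumerate}[label=(\arabic*)]
\item If the controls are limited in $L^q$ with $1<q\le\infty$, the pursuer's threshold for both interception and rendezvous equals the evader's budget, for all three types of conic (Theorem \ref{thm1}).
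\item If only $\Delta v$ is limited and the evader's initial orbit is elliptic or parabolic, the rendezvous threshold is
\[
\Delta v_p=\Delta v_e+D,
\]
where $D$ is the time-free cost of transfer to that orbit (Theorem \ref{thm2}). This holds for every $\Delta v_e>0$, including budgets that let the evader escape the central body or skim its surface. The evader gains nothing from phasing or from efficient burns at periapsis, and the pursuer can save nothing by shortcuts.
\item For a hyperbolic evader, and for fuel-limited interception, we prove two-sided bounds. Each rendezvous bound can be strict for a hyperbolic evader, so the restriction in (2) cannot be dropped (Proposition \ref{prop3}).
\end{enumerate}

The pursuer first flies to the evader's initial state and then follows its track. This idea is due to Isaacs \cite{isaacs}, who used it in the game of two cars; see also Cockayne \cite{cockayne}. In a gravity field, flying the same track faster costs fuel, and that cost does not vanish when the chase is made slower. The main step of this paper removes the cost by deforming the track. The deformations belong to the group of orbital symmetries of the Kepler problem described by Bor and Jackman \cite{bor}. The evasion strategy adapts the transverse maneuver of Pontryagin and Mishchenko \cite{pm} to integral budgets and an altitude constraint.

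Section \ref{sec2} defines the game. Section \ref{sec3} constructs the strategies of both players. Section \ref{sec4} derives the thresholds and states their limitations, and Section \ref{sec5} concludes.

\section{Problem Statement}\label{sec2}

This section gives the dynamics, the altitude constraint, and the rules of the game. All quantities are nondimensional, and the constant $C$ may change from line to line.

\subsection{Controlled Two-Body Equations}

Each player moves in $\mathbb R^3$ according to
\begin{equation}\label{dyn}
\ddot\br=\bg(\br)+\bu,\qquad \bg(\br)=-\mu\frac{\br}{|\br|^3},\qquad |\br|\ge R,
\end{equation}
where $R>0$ is the radius of the central body. An arc is \emph{admissible} if its velocity $\bv$ is locally absolutely continuous and $|\br|\ge R$. Its control is then defined by Eq.\ \eqref{dyn}. On $|\br|\ge R$, the field $\bg$ is bounded by $\mu/R^2$ and has a finite Lipschitz constant $\Lambda$.

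A state $\bX=(\br,\bv)$ has orbital energy $E=|\bv|^2/2-\mu/|\br|$ and semilatus rectum $p=|\br\times\bv|^2/\mu$. Put $w=(2E+2\mu/R)^{1/2}$. Since $|\bv|\le w$ and $\dot E=\bv\cdot\bu$, every admissible arc satisfies
\begin{equation}\label{speed}
|\bv(t)|\le w(\bX(t_0))+\int_{t_0}^t|\bu|\,\mathrm dt .
\end{equation}

A state is \emph{safe} if $p>0$ and the periapsis radius of its conic exceeds $R$. The safe states form an open set $\cS$. The radii $\rho$ on a conic fill the interval where $\mu p/(2\rho^2)-\mu/\rho\le E$. Therefore
\begin{equation}\label{Q}
\cS=\{|\br|>R,\ Q>0\},\qquad Q=\frac{\mu p}{2R^2}-\frac\mu R-E,\qquad \dot Q=\nabla_{\bv}Q\cdot\bu .
\end{equation}
We have $Q\le0$ on $|\br|=R$. Hence an arc starting in $\cS$ stays in $\cS$ as long as $Q>0$.

\subsection{Budget-Limited Pursuit-Evasion Game}

The subscripts $p$ and $e$ refer to the pursuer and the evader. Fix $q\in[1,\infty]$ and budgets $B_p,B_e>0$. The controls must satisfy
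\[
\|\bu_p\|_q\le B_p,\qquad \|\bu_e\|_q\le B_e ,
\]
where the norm is that of $L^q(0,\infty)$ unless an interval is indicated. The values $q=\infty$, $2$, and $1$ limit the thrust acceleration, the control energy, and the fuel (total $\Delta v$), respectively. Throughout, the initial states satisfy
\begin{equation}\label{init}
\bX_p^0,\ \bX_e^0\in\cS,\qquad \br_p^0\ne\br_e^0 .
\end{equation}
Later states need not be safe; only $|\br|\ge R$ is required.

A \emph{strategy} of the pursuer maps each admissible evader trajectory on $[0,\infty)$ within budget to an admissible pursuer trajectory within budget. It must be nonanticipative: evader trajectories that agree on $[0,t]$ receive responses that agree on $[0,t]$. It forces \emph{interception} if in every play $\br_p=\br_e$ at some finite time. It forces \emph{rendezvous} if in every play $\bX_p=\bX_e$ at some finite time. The thresholds $B_q^{\rm I}\le B_q^{\rm R}$ are the infima of the budgets $B_p$ for which such strategies exist.

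Three one-player costs are needed. Let $D(\bX,\bY)$ be the infimum of $\int|\bu|\,\mathrm dt$ over admissible arcs of any finite duration from $\bX$ to $\bY$, and write $D=D(\bX_p^0,\bX_e^0)$. Let $d^{\rm I}$ and $d^{\rm R}$ be the infima of the fuel spent up to interception and rendezvous, respectively, with an evader that never thrusts.

\section{Analytical Game Strategies}\label{sec3}

This section builds the pursuit strategy from three maneuvers and then gives an evasion strategy. The evader's trajectory, called the \emph{trail}, is written $\by(s)$, with state $\bY=(\by,\by')$. The pursuer is \emph{on the trail at $s$ with lag $\ell>0$} if $\bX_p(s+\ell)=\bY(s)$.

\subsection{Reaching the Trail}

An arc of duration $L$ from $\bX_p^0$ to $\bX_e^0$ puts the pursuer on the trail with lag $L$, whatever the evader does meanwhile.

\begin{lemma}\label{lem1}
Let $\bX,\bY\in\cS$.
\begin{enumerate}[label=(\alph*),nosep]
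\item For $1<q\le\infty$, there are admissible arcs from $\bX$ to $\bY$ with arbitrarily small $\|\bu\|_q$. In particular, $D(\bX,\bY)<\infty$.
\item If $\bX$ and $\bY$ belong to the same elliptic or parabolic orbit, then $D(\bX,\bY)=0$.
\end{enumerate}
\end{lemma}

This is a variant of known controllability results \cite{bct,shibata}. A proof is given in Appendix \ref{appA}.

\subsection{Retiming the Trail}

Let $\chi(x)=3x^2-2x^3$ on $[0,1]$ and $\chi(x)=1$ for $x\ge1$. Suppose that the pursuer is on the trail at $s_0$ with lag $\ell$, and put $t_0=s_0+\ell$. The \emph{retiming} of duration $T\ge\ell$ is
\begin{equation}\label{retime}
\br_p(t)=\by(s(t)),\qquad s(t)=t-\ell+\ell\,\chi\Big(\frac{t-t_0}{T}\Big),\qquad t\ge t_0 .
\end{equation}
Differentiating twice gives its control:
\begin{equation}\label{retimeu}
\bu_p=\dot s^2\,\bu_e(s)+(\dot s^2-1)\,\bg(\by(s))+\ddot s\,\by'(s).
\end{equation}

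\begin{lemma}\label{lem2}
The retiming is admissible and nonanticipative, and $\bX_p=\bX_e$ for $t\ge t_0+T$. Suppose that $|\bg(\by)|\le G$ and $|\by'|\le W$ on $[s_0,t_0+T]$. Then, for $1\le q\le\infty$ and $t_0+T\le t_1\le\infty$,
\begin{equation}\label{retimeb}
\|\bu_p\|_{q,[t_0,t_1]}\le\Big(1+\frac{6\ell}{T}\Big)\|\bu_e\|_{q,[s_0,t_1]}+6\ell\,T^{1/q-1}\Big(G+\frac WT\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $s(t)\le t$, $\dot s(t_0)=1$, and $s(t)=t$ for $t\ge t_0+T$. This gives the first assertions. Since $0\le\chi'\le3/2$, $|\chi''|\le6$, and $\ell\le T$, we have $0\le\dot s^2-1\le6\ell/T$ and $|\ddot s|\le6\ell/T^2$. The last two terms of Eq.\ \eqref{retimeu} vanish after $t_0+T$. Finally, composition with $s$ does not increase an $L^q$ norm, because $\dot s\ge1$.
\end{proof}

For $q>1$, the term containing $G$ tends to zero as $T\to\infty$. For $q=1$ it equals $6\ell G$. A fuel-limited pursuer can therefore afford a retiming only when the lag is small or the trail is far from the central body.

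\subsection{Deforming the Trail}

By Kepler's third law, a uniformly shrunken copy of the trail is flown faster at almost no extra cost. However, that copy may pass below the surface. We use two other transformations. For $\nu\in\{0,1\}$ and small $k$, put $\alpha=1-k$, $\beta=\nu k/R$, and
\begin{equation}\label{psi}
\Psi_k(\by)=\frac{\by}{\alpha+\beta|\by|},\qquad m_k(\bY)=\frac{\sqrt{\alpha+\beta p(\bY)}}{(\alpha+\beta|\by|)^2}.
\end{equation}
For $k>0$, the choice $\nu=0$ is a \emph{dilation}. The choice $\nu=1$ is a \emph{contraction} toward the sphere $|\br|=R$, which it leaves fixed.

Suppose that the pursuer is on the trail at $s_0$ with lag $\ell_0$. Given $\delta>0$ and $s_1\ge s_0+1$, define
\[
k(s)=\delta\chi(s-s_0)\ \text{ on }[s_0,s_1],\qquad k(s)=\delta-\delta\chi(s-s_1)\ \text{ on }[s_1,s_1+1].
\]
Thus $k$ has two unit ramps and equals $\delta$ on the \emph{plateau} $[s_0+1,s_1]$. The pursuer flies
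\begin{equation}\label{deform}
\br_p(t(s))=\Psi_{k(s)}(\by(s)),\qquad t'(s)=m_{k(s)}(\bY(s)),\qquad t(s_0)=s_0+\ell_0 .
\end{equation}
The lag is $\ell(s)=t(s)-s$. The maneuver is nonanticipative while $\ell(s)>0$, and $s_1$ may be decided in flight.

\begin{lemma}\label{lem3}
Let $K$ be a compact set of states with $|\br|\ge R$. There are $\delta_0,C>0$, depending only on $K,\mu,R$, with the following property. If $\delta\le\delta_0$ and $\bY(s)\in K$ during the maneuver \eqref{deform}, then the maneuver is admissible, it starts at $\bY(s_0)$ and ends at $\bY(s_1+1)$, and $|\ell'|\le C\delta$. Moreover, for $q\in\{1,\infty\}$ and $s_0\le s\le s_1+1$,
\begin{equation}\label{deformb}
\|\bu_p\|_{q,[t(s_0),t(s)]}\le(1+C\delta)\|\bu_e\|_{q,[s_0,s]}+C\delta .
\end{equation}
\end{lemma}

The essential point is that $C$ does not depend on the length of the plateau.

\begin{proof}
The altitude constraint holds because $1/|\Psi_k(\by)|=(1-k)/|\by|+\nu k/R\le1/R$. Also $m_k=1+O(\delta)$ on $K$. The pursuer's velocity is
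\[
\bm V(\bY,k,k')=\frac{\partial_{\by}\Psi_k(\by)\,\by'+\partial_k\Psi_k(\by)\,k'}{m_k(\bY)} .
\]
This function is smooth near $K\times\{(0,0)\}$, and $\bm V(\bY,0,0)=\by'$. Hence the velocity is absolutely continuous and the end states are as claimed. Differentiating again and using $\by''=\bg(\by)+\bu_e$ gives
\[
\bu_p=\bm A(\bY,k,k')\,\bu_e+\bm F(\bY,k,k',k''),
\]
where $\bm A=m_k^{-1}\partial_{\by'}\bm V$ and $\bm F$ are smooth, and $\bm A(\bY,0,0)=\bm I$.

We claim that $\bm F(\bY,k,0,0)=0$. This says that, for constant $k$, the image of a coasting arc is a coasting arc. If $p>0$, the arc is a conic $1/r=(1+e\cos f)/p$, with $r^2\,\mathrm df/\mathrm ds=\sqrt{\mu p}$. Its image lies in the same plane and satisfies
\[
\frac1{\tilde r}=\frac1{\tilde p}+\frac{\alpha e}{p}\cos f,\qquad \tilde r^2\frac{\mathrm df}{\mathrm dt}=\sqrt{\mu\tilde p},\qquad \tilde p=\frac{p}{\alpha+\beta p}.
\]
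This is a Keplerian motion with semilatus rectum $\tilde p$. The case $p=0$ follows by continuity.

Consequently, $|\bu_p|\le(1+C\delta)|\bu_e|+C(|k'|+|k''|)$. The last term is $O(\delta)$ on the two ramps and zero on the plateau. Since $\mathrm dt=(1+O(\delta))\,\mathrm ds$, Eq.\ \eqref{deformb} follows.
\end{proof}

\subsection{Procedure for the Fuel-Limited Pursuer}

\begin{proposition}\label{prop1}
Suppose that the pursuer is on the trail at $0$ with lag $L>0$, and that $\|\bu_e\|_1\le B_e$. For every $\eps>0$, the pursuer can force rendezvous in finite time, admissibly and nonanticipatively, with
\[
\|\bu_p\|_{1,[L,\infty)}\le\|\bu_e\|_1+\eps,\qquad \|\bu_p\|_{\infty,[L,\infty)}\le(1+\eps)\|\bu_e\|_\infty+\eps .
\]
\end{proposition}

The proof occupies this subsection. On a high trail, the pursuer contracts and catches up. On a low trail there may be no room for this, so the pursuer dilates and waits to be lapped. Define
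\[
W=w(\bX_e^0)+B_e,\quad E_*=\frac{\mu}{16R},\quad N=\Big\lceil\frac{WB_e}{E_*}\Big\rceil,\quad \eps_1=\frac{\eps}{N+2},\quad \ell_*=\min\Big\{1,\frac{\eps_1R^2}{24\mu}\Big\}.
\]
By Eq.\ \eqref{speed}, $|\by'|\le W$ on the whole trail. Call a maneuver \emph{economical} if it meets two conditions. Its fuel exceeds the evader's fuel on the portion of the trail that it uses by at most $\eps_1$, and its thrust is at most $(1+\eps_1)\|\bu_e\|_\infty+\eps_1$.

At each decision point, the pursuer is on the trail at some $s_0$ with some lag $\ell_0>0$, and it selects one of three cases. Below, $E$ and $p$ are evaluated at $\bY(s)$.

\subsubsection{Small Lag (Case I)}

Suppose that $\ell_0\le2\ell_*$. The pursuer retimes. In Eq.\ \eqref{retimeb} we may take $G=\mu/R^2$, so that $6\ell_0G\le\eps_1/2$. The retiming is therefore economical for large $T$, and it produces rendezvous.

\subsubsection{High Trail (Case II)}

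Suppose that $\ell_0>2\ell_*$ and $E(s_0)\ge-3E_*$. Choose $T\ge\ell_0+1$, and then $\rho>|\by(s_0)|+W$, so large that every retiming of duration $T$ with lag at most $\ell_0+1$ is economical if it starts at a radius of at least $\rho-W$. This is possible by Eq.\ \eqref{retimeb}, because the trail stays beyond radius $\rho-W-2WT$ until rendezvous.

The pursuer flies a contraction, with $\delta$ chosen below. The plateau ends at the first $s_1\ge s_0+1$ at which
\[
\text{(a) }\ell\le\ell_*,\qquad\text{or (b) }|\by|\ge\rho,\qquad\text{or (c) }E\le-4E_* .
\]
Lemma \ref{lem3} applies with $K=\{R\le|\br|\le\rho+W,\ |\bv|\le W\}$.

We show that the lag decreases on average. Put $r=|\by|$. On the plateau, Eq.\ \eqref{psi} gives
\[
\ell'=\delta M+O(\delta^2),\qquad M=\frac12\Big(\frac pR-1\Big)-2\Big(\frac rR-1\Big).
\]
The equations of motion give the identities
\[
(r^3r')'=3r^2r'^2+\mu(p-r)+r^2\,\by\cdot\bu_e,\qquad (rr')'=2E+\frac\mu r+\by\cdot\bu_e .
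\]
Before $s_1$, the plateau has $E\ge-\mu/(4R)$. Hence
\[
p\le r+\frac{(r^3r')'}{\mu}+C|\bu_e|,\qquad 1-\frac rR\le\frac Rr-1\le-\frac12+\frac R\mu(rr')'+C|\bu_e| .
\]
Substitution yields
\[
M\le-\frac34+H'+C|\bu_e|,\qquad H=\frac{r^3r'}{2\mu R}+\frac{3R\,rr'}{2\mu}.
\]
The function $H$ is bounded on $K$, and $\|\bu_e\|_1\le B_e$. For small $\delta$, integration gives
\begin{equation}\label{lag}
\ell(s)\le\ell_0+C\delta-\tfrac12\delta\,(s-s_0)
\end{equation}
on the plateau, where $C$ depends only on $K,B_e,\mu,R$. Thus $s_1$ is finite.

Choose $\delta$ so small that Eq.\ \eqref{lag} holds, the maneuver is economical, and $C\delta\le\ell_*/2$ for the constants in both Lemma \ref{lem3} and Eq.\ \eqref{lag}. Each ramp then changes the lag by at most $\ell_*/2$. It follows that $\ell_*/2\le\ell\le\ell_0+1$ throughout, so the maneuver is nonanticipative.

If (a) holds at $s_1$, the final lag is at most $2\ell_*$ and Case I applies next. Otherwise, if (b) holds, the pursuer finishes with the economical retiming of duration $T$. If only (c) holds, the maneuver is called \emph{interrupted}, and its end is a new decision point.

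\subsubsection{Low Trail (Case III)}

Suppose that $\ell_0>2\ell_*$ and $E(s_0)<-3E_*$. The pursuer flies a dilation. Here $m_k=(1-k)^{-3/2}\ge1$, so the lag does not decrease. The plateau ends at the first $s_1\ge s_0+1$ at which
\[
\text{(a) }|\bY(t(s)-\ell_*)-\bY(s)|\le\delta^2,\qquad\text{or (b) }E\ge-2E_* .
\]
Both tests use only the past. Since $|\by|\le\mu/|E|$ when $E<0$, Lemma \ref{lem3} applies with $K=\{R\le|\br|\le8R+2W,\ |\bv|\le W\}$.

\emph{The plateau ends.} Suppose that it does not. Then $\bY(s)$ stays in $K$ and $E<-2E_*$. The derivatives of the energy, the angular momentum vector, and the eccentricity vector are $O(|\bu_e|)$, so these quantities converge. Because $\int_s^\infty|\bu_e|\to0$, Gronwall's inequality shows that the coasting motion from any limit point of $\bY$ stays in $K$ forever. A radial motion of negative energy does not do so. Hence the limiting angular momentum is nonzero. The limiting integrals therefore determine one periodic orbit $\Gamma$ in the state space, and $\operatorname{dist}(\bY(s),\Gamma)\to0$.

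Let $P$ be the period of $\Gamma$. In a tubular neighborhood of $\Gamma$, the time parameter of the nearest point of $\Gamma$ is a smooth function modulo $P$. Let $\varphi(s)$ be a continuous lift of its value at $\bY(s)$, for large $s$. Then $\varphi'=1+o(1)+O(|\bu_e|)$, so $\varphi(s)=s+o(s)$. With $\lambda=1/(1-\delta)$, we have $t(s)=\lambda^{3/2}s+\text{const}$, and thus
\[
\varphi(t(s)-\ell_*)-\varphi(s)=(\lambda^{3/2}-1)s+o(s)\longrightarrow\infty .
\]
This difference is a multiple of $P$ at arbitrarily large values of $s$. At these values, the two states in (a) have the same nearest point on $\Gamma$, so their distance tends to zero. Condition (a) eventually holds, which is a contradiction.

\emph{Leaving the plateau.} If only (b) holds at $s_1$, the pursuer flies the closing ramp. The maneuver is \emph{interrupted}, and its end is a new decision point.

If (a) holds, the closing ramp is replaced by a crossing to the recent part of the trail. Put $t_1=t(s_1)$ and $\hat\by(t)=\by(t-\ell_*)$. The pursuer's state at $t_1$ is $(\lambda\by(s_1),\lambda^{-1/2}\by'(s_1))$. On $[t_1,t_1+\sqrt\delta]$ it flies $\br_p=\lambda\hat\by+\bz$. Here $\bz$ is the cubic that matches this initial state and has $\bz=\dot\bz=0$ at the end. By (a), $\bz(t_1)=O(\delta^2)$ and $\dot\bz(t_1)=O(\delta)$. Therefore $|\bz|\le C\delta^{3/2}$ and $|\ddot\bz|\le C\delta^{1/2}$. For small $\delta$,
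\[
|\br_p|\ge(1+\delta)R-C\delta^{3/2}\ge R,\qquad \bu_p(t)=\lambda\bu_e(t-\ell_*)+O(\delta^{1/2}).
\]
For one further unit of time, the pursuer flies $\br_p=\tilde\lambda\hat\by$, where $\tilde\lambda=\lambda-(\lambda-1)\chi(t-t_1-\sqrt\delta)\ge1$. This is admissible and requires $\bu_p(t)=\tilde\lambda\bu_e(t-\ell_*)+O(\delta)$. The pursuer is then on the trail with lag $\ell_*$, and Case I applies.

The two stages cost $O(\delta)$ in extra fuel. They use the trail only from $t_1-\ell_*\ge s_1$ onward, so no portion is paid for twice. All constants depend only on $\mu,R,W,B_e$. Hence $\delta$ can be fixed in advance so that the whole maneuver is economical with either ending.

\subsubsection{Termination}

During an interrupted maneuver, $E$ changes by at least $E_*$. Since $|E'|\le W|\bu_e|$, the evader spent at least $E_*/W$ on that portion of the trail. The portions do not overlap, so at most $N$ maneuvers are interrupted. The first uninterrupted maneuver is a retiming or is followed by one. Rendezvous thus occurs after at most $N+2$ economical maneuvers, each of finite duration. Adding their costs proves Proposition \ref{prop1}. \qed

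\begin{remark}
Before the lag reaches zero, Eq.\ \eqref{retime} and the procedure above use only strictly earlier motion of the evader. No prediction of the evader and no time-to-go estimate is needed.
\end{remark}

\subsection{Evasion Strategy}

\begin{proposition}\label{prop2}
Let $1\le q\le\infty$ and $\eps>0$. Suppose that at time $t_0$ we have $\bX_e\in\cS$ and $\br_e\ne\br_p$, and that the pursuer is limited to $\|\bu_p\|_{q,[t_0,\infty)}\le b$. If the evader is allowed $\|\bu_e\|_{q,[t_0,\infty)}\le b+\eps$, then against every strategy it can keep $\bX_e\in\cS$ and $\br_e\ne\br_p$ for all $t\ge t_0$.
\end{proposition}

\begin{proof}
It suffices to preserve both conditions over one unit interval, for any given $\gamma\in(0,1]$, with
\begin{equation}\label{unit}
\|\bu_e\|_q\le\|\bu_p\|_q+(b+5)\gamma
\end{equation}
on that interval. Repeating this with $(b+5)\sum\gamma_i\le\eps$ and applying Minkowski's inequality proves the result.

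Put $\bz=\br_e-\br_p$. The evader's fuel on the unit interval will be at most $2b+5$. By Eq.\ \eqref{speed}, while the evader is safe, $\bX_e$ stays in a fixed compact set and $|\dot\bz|\le U$ for a fixed $U>0$. Take a small $\tau\le\gamma$ with $\Lambda U\tau\le\gamma/2$.

Divide the interval into windows of length at most $\tau$, cutting the last window at the end of the interval. Let $\sigma$ be the time since the start of a window, and put $\sigma_0=|\bz(0)|/U>0$. At that start, choose a unit vector $\bn$ such that
\[
\bn\cdot\dot\bz=0,\qquad \bn\cdot\nabla_{\bv}Q(\bX_e)=0,\qquad \bn\cdot\bz\ge0 .
\]
This is possible in three dimensions. The evader applies $\bu_e=(\gamma+a(\sigma))\bn$, where $a\ge0$ is defined as follows.
\begin{itemize}
\item If $q>1$, the window has length $\tau$. Choose $h>0$ with $bh^{1-1/q}\le\gamma\sigma_0/8$. Set $a=0$ for $\sigma<h$ and $a(\sigma)=|\bu_p(\sigma-h)|$ afterward.
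\item If $q=1$, let $h=\min\{\tau,\gamma\sigma_0\}/2$. Set $a=(1+\gamma)\tau^2/h$ on $[0,h]$ and $a=0$ afterward. The window ends at the first $\sigma\ge h$ with $\int_0^\sigma|\bu_p|\ge\tau^2$, or at $\sigma=\tau$ if that is earlier.
\end{itemize}

\emph{Budget.} For $q>1$, Eq.\ \eqref{unit} is immediate. For $q=1$, there are at most $\|\bu_p\|_1/\tau^2+1/\tau+1$ windows. Hence $\|\bu_e\|_1\le\gamma+(1+\gamma)(\|\bu_p\|_1+2\tau)$, which implies Eq.\ \eqref{unit}.

\emph{Safety.} In one window, the evader spends at most $\tau+b\tau^{1-1/q}$ in fuel if $q>1$, and at most $\tau+2\tau^2$ if $q=1$. Its state therefore changes by $o(1)$ as $\tau\to0$, uniformly over the windows. By the choice of $\bn$ and Eq.\ \eqref{Q}, $|\dot Q|\le o(1)|\bu_e|$. For small $\tau$, the total change of $Q$ is less than half its initial value. The evader thus cannot leave $\cS$.

\emph{No contact.} For $\sigma\ge\sigma_0$ in a window, we claim that
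\[
I(\sigma):=\int_0^\sigma(\sigma-\xi)\big(a(\xi)-|\bu_p(\xi)|\big)\,\mathrm d\xi\ge-\frac{\gamma\sigma^2}{8}.
\]
If $q>1$, H\"older's inequality gives $\int_0^\xi(a-|\bu_p|)\ge-bh^{1-1/q}$ for every $\xi$, and one more integration proves the claim. If $q=1$, then $\sigma>h$, and the stopping rule gives $\int_0^\sigma|\bu_p|\le\tau^2$. Hence $I\ge\tau^2[(1+\gamma)(\sigma-h)-\sigma]\ge0$.

Suppose now that $\bz(\sigma)=0$ in some window. Then $\sigma\ge\sigma_0$, and $|\bz|\le U\tau$ on $[0,\sigma]$. Integrating $\bn\cdot\ddot\bz$ twice gives the contradiction
\[
0=\bn\cdot\bz(\sigma)\ge\tfrac12(\gamma-\Lambda U\tau)\sigma^2+I(\sigma)\ge\tfrac18\gamma\sigma^2>0 .
\]

Finally, the rule defines a play against every nonanticipative strategy. Each unit interval has finitely many pieces of evader control. Each piece is fixed from the past before it begins and is at most cut short at an observed event. By the budget and safety estimates, each tentative piece can be continued by coasting to a trajectory in the domain of the strategy. The pursuer's response, and with it the next piece, is thus determined inductively.
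\end{proof}

\section{Results and Discussion}\label{sec4}

This section combines the two players' strategies to obtain the thresholds.

\subsection{Thrust-Limited and Energy-Limited Games}

\begin{theorem}\label{thm1}
Assume \eqref{init}, and let $1<q\le\infty$. Then
\[
B_q^{\rm I}=B_q^{\rm R}=B_e .
\]
More precisely, for every $\eps>0$ there are a time $T_c$ and a pursuit rule, both independent of $B_e$, that give $\bX_p(T_c)=\bX_e(T_c)$ in every play, with
\begin{equation}\label{path}
\|\bu_p\|_q\le(1+\eps)\|\bu_e\|_q+\eps .
\end{equation}
The norms may be taken over $[0,T_c]$ or over $[0,\infty)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem1}, the pursuer reaches $\bX_e^0$ at some time $L>0$ with control norm at most $\eps/2$. It then retimes with $T\ge L$, and $T_c=L+T$. By Eq.\ \eqref{speed} and H\"older's inequality, Lemma \ref{lem2} applies with $G=\mu/R^2$ and $W=w(\bX_e^0)+(2T)^{1-1/q}\|\bu_e\|_q$. Thus
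\[
\|\bu_p\|_q\le\frac\eps2+\Big(1+\frac{18L}{T}\Big)\|\bu_e\|_q+6LT^{1/q-1}\Big(\frac{\mu}{R^2}+\frac{w(\bX_e^0)}{T}\Big).
\]
For large $T$ this gives Eq.\ \eqref{path}, so $B_q^{\rm R}\le B_e$. If $B_p<B_e$, Proposition \ref{prop2} with $t_0=0$ and $b=B_p$ prevents interception. Hence $B_q^{\rm I}\ge B_e$.
\end{proof}

\begin{remark}
Consider the quadratic cost of \cite{fu}, with time in place of true anomaly and with control weights $0<\varrho_p<\varrho_e$. Under the strategy above with $q=2$, the terminal term vanishes. By Eq.\ \eqref{path}, $\int_0^{T_c}(\varrho_p|\bu_p|^2-\varrho_e|\bu_e|^2)\,\mathrm dt\le C\eps^2$ for small $\eps$ and every evader. Thus, if the pursuer may choose the horizon, the ordering of the weights used in \cite{fu} permits exact capture with an arbitrarily small upper bound on the cost, in the nonlinear dynamics and at any separation.
\end{remark}

\subsection{Fuel-Limited Game}

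\begin{theorem}\label{thm2}
Assume \eqref{init}, and let $q=1$. Then
\begin{equation}\label{bounds}
B_e+d^{\rm R}\le B_1^{\rm R}\le B_e+D,\qquad B_e+d^{\rm I}\le B_1^{\rm I}\le B_e+D .
\end{equation}
If the evader's initial orbit is elliptic or parabolic, then $d^{\rm R}=D$ and
\begin{equation}\label{exact}
B_1^{\rm R}=B_e+D .
\end{equation}
The pursuer's initial orbit may be elliptic, parabolic, or hyperbolic.
\end{theorem}

\begin{proof}
The pursuer can reach $\bX_e^0$ with fuel at most $D+\eps$ and then apply Proposition \ref{prop1}. This proves both upper bounds.

For the lower bounds, take a strategy that forces rendezvous with budget $B_p$, and let the evader coast. Let $t_*>0$ be the first time of rendezvous. By then the pursuer has spent at least $d^{\rm R}$. There are times $t_0<t_*$ arbitrarily close to $t_*$ with $\br_p(t_0)\ne\br_e(t_0)$, since otherwise rendezvous would have occurred earlier. Choose one at which the pursuer has spent at least $d^{\rm R}-\eps$.

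In every play in which the evader coasts until $t_0$, the pursuer has at most $b=B_p-d^{\rm R}+\eps$ left at that time. The evader is safe and still has its whole budget. If $b<B_e$, Proposition \ref{prop2} gives a play without rendezvous, which is a contradiction. Hence $B_p\ge B_e+d^{\rm R}-\eps$ for every $\eps>0$. The same argument with the first time of interception gives $B_1^{\rm I}\ge B_e+d^{\rm I}$.

Now let the evader's orbit be elliptic or parabolic. A rendezvous with the coasting evader ends at a state of that orbit. By Lemma \ref{lem1}(b), the arc can be continued to $\bX_e^0$ at arbitrarily small cost. Thus $D\le d^{\rm R}$, and the two rendezvous bounds coincide.
\end{proof}

\begin{remark}
Equation \eqref{exact} turns solved transfer problems into solved games. For coplanar circular orbits flown in the same direction, with radius ratio below $11.9$, the Hohmann transfer attains the time-free minimum \cite{marec}. For a pursuer at radius $6678$ km and an evader at $42164$ km about the Earth, the rendezvous threshold is therefore about $B_e+3.89$ km/s, for every $B_e$ and all initial phases. If the players start on the same elliptic or parabolic orbit, then $D=0$, and both $B_1^{\rm I}$ and $B_1^{\rm R}$ equal $B_e$.
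\end{remark}

\begin{remark}
The sufficient condition also covers simultaneous limits on fuel and thrust. Let the thrust limits be $a_p>a_e$, and suppose that an admissible transfer to $\bX_e^0$ with thrust at most $a_p$ uses fuel $D'$. By the two estimates in Proposition \ref{prop1}, every $B_p>B_e+D'$ forces rendezvous.
\end{remark}

\subsection{Case of a Hyperbolic Evader}

A hyperbolic evader can burn at a periapsis to which the pursuer cannot cheaply return. This breaks the one-for-one exchange of fuel.

\begin{proposition}\label{prop3}
Let the evader start at the periapsis of a safe hyperbola, with periapsis speed $v_\pi$ and excess speed $v_\infty$. Let the pursuer start on the same orbit, $S>0$ time units ahead. Then $d^{\rm R}=0$, and the following statements hold.
\begin{enumerate}[label=(\alph*),nosep]
\item For fixed $B_e$,
\[
\liminf_{S\to\infty}B_1^{\rm R}\ge\min\Big\{\tfrac12v_\infty,\ \sqrt{v_\infty^2+2v_\pi B_e+B_e^2}-v_\infty\Big\}.
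\]
\item For fixed large $S$, we have $D\ge v_\infty/2$, whereas $B_1^{\rm R}\to0$ as $B_e\to0$.
\end{enumerate}
Hence each rendezvous bound in Eq.\ \eqref{bounds} is strict for suitable data.
\end{proposition}

\begin{proof}
Let $\by_0$ be the coasting trajectory of the evader. For $T\ge3S$, let the pursuer fly
\[
\br_p(t)=\by_0\big(t+S-S\chi(t/T)\big)+\chi(t/T)\big(\by(t)-\by_0(t)\big).
\]
This gives $\bX_p=\bX_e$ for $t\ge T$. If $\by=\by_0$, Eq.\ \eqref{retimeu} and $\int_0^\infty|\bg(\by_0)|\,\mathrm ds<\infty$ show that the fuel is $O(S/T)$. Thus $d^{\rm R}=0$. In general, Gronwall's inequality gives $|\by-\by_0|+|\by'-\by_0'|\le C_TB_e$ on $[0,T]$. For small $B_e$, the arc is therefore admissible and costs at most $O(S/T)+C_TB_e$. Letting $B_e\to0$ and then $T\to\infty$ proves the limit in (b).

Let $\bn$ be the outgoing asymptotic direction. As $S\to\infty$, we have $\bv_p^0\to v_\infty\bn$ and $x_0:=\bn\cdot\br_p^0\to\infty$. Suppose that $B_p\le v_\infty/2$. As long as $\bn\cdot\bv_p\ge v_\infty/4$, the accumulated gravitational impulse is at most $4\mu/(v_\infty x_0)=o(1)$, and so $\bn\cdot\bv_p\ge v_\infty/2-o(1)$. For large $S$, these inequalities hold forever. The pursuer never returns, which gives $D\ge v_\infty/2$. Also, $|\bv_p|\le v_\infty+B_p+o(1)$ at all times.

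The evader can spend $B_e$ in one short prograde burn at the start, while the pursuer is far away, and remain safe. Afterward its speed always exceeds its new excess speed, which is arbitrarily close to $(v_\infty^2+2v_\pi B_e+B_e^2)^{1/2}$. If $B_p$ is below the minimum in (a), the velocities never match after the burn for large $S$. This proves (a). Since $v_\pi>v_\infty$, that minimum exceeds $B_e$ whenever $B_e<v_\infty/2$.
\end{proof}

For small $B_e$, the bound in (a) is $\sqrt{(e+1)/(e-1)}\,B_e+O(B_e^2)$, where $e$ is the eccentricity. At $e=1.5$, the value simulated in \cite{fu}, the factor is $\sqrt5$.

\subsection{Limitations}

\begin{enumerate}[label=(\arabic*)]
\item The final time is free, and capture may be very slow near the threshold. For $q=1$, the capture time is shown to be finite in every play, but no uniform bound is claimed.
\item The lower bounds concern exact capture with perfect information and give no uniform miss distance. For $q=1$, they use the absence of a thrust limit on the evader.
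\item The outcome when $B_p$ equals the threshold is not decided. For fuel-limited interception, and for fuel-limited rendezvous with a hyperbolic evader, the exact threshold remains open in general.
\end{enumerate}

\section{Conclusion}\label{sec5}

This paper establishes global capture thresholds for the nonlinear two-body pursuit-evasion game with free final time and safe initial orbits. Under a limit on thrust or energy, the strictly stronger player wins, whatever the initial conics. Under a limit on fuel alone, the threshold for rendezvous with an initially elliptic or parabolic evader is its budget plus the time-free transfer cost. For a hyperbolic evader this additive law can fail, although two-sided bounds remain valid. The proofs rest on retimed and deformed copies of the evader's own trajectory, which let the pursuer close any lag without linearizing the dynamics.

\appendix
\section{Proof of Lemma \ref{lem1}}\label{appA}

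We use the following local correction. Let $\by$ be a coasting arc of positive duration in $|\br|>R$. Two states within a small distance $\eta$ of its end states are joined by $\by+\bz$, where $\bz$ is the cubic matching the differences. The new arc is admissible, and its control $\ddot\bz+\bg(\by)-\bg(\by+\bz)$ is $O(\eta)$. The estimate is uniform over compact families of such arcs.

(a) The safe elliptic states form a connected open set. Indeed, one can reduce the eccentricity to zero at fixed $p$, change the radius, and rotate. Join two such states by a smooth path in this set, and divide the path into $n$ steps of size $O(1/n)$. Perform each step by correcting one full revolution. The control is $O(1/n)$ and the total duration is $O(n)$. Hence $\|\bu\|_q=O(n^{1/q-1})\to0$.

If $\bX$ is parabolic or hyperbolic, coast until the radius $r$ exceeds $p$ and $\dot r=v_0>0$. Then apply $\bu=-\kappa\br/r$ until $\dot r=0$. This thrust preserves $p$, and $\ddot r=\mu(p-r)/r^3-\kappa\le-\kappa$. The burn lasts at most $v_0/\kappa$, so its norm is at most $\kappa^{1-1/q}v_0^{1/q}$, which tends to zero with $\kappa$. The final state has $r>p$ and $\dot r=0$, so it is the apoapsis of an ellipse. The energy has decreased at fixed $p$, so the periapsis has risen and the state is safe. A non-elliptic $\bY$ is treated by time reversal. Joining the two resulting elliptic states completes the transfer.

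(b) On an ellipse, or if $\bY$ comes after $\bX$ on a parabola, it is enough to coast. Otherwise $\bY=\Phi_{-\theta}\bX$ with $\theta>0$, where $\Phi$ is the coasting flow. Choose a safe elliptic state $\bm Z$ close to $\Phi_1\bX$. Then $\bm Z'=\Phi_{-\theta-2}\bm Z$ is close to $\Phi_{-1}\bY$. Steer from $\bX$ to $\bm Z$ by a local correction, coast forward around the ellipse to $\bm Z'$, and steer to $\bY$ by a second correction. The fuel tends to zero as $\bm Z\to\Phi_1\bX$. \qed

\begin{thebibliography}{99}
\bibitem{isaacs} R. Isaacs, \emph{Differential Games}, Wiley, New York, 1965.
\bibitem{anderson} G. M. Anderson, V. W. Grazier, Barrier in pursuit-evasion problems between two low-thrust orbital spacecraft, AIAA J. 14 (1976) 158--163.
\bibitem{fu} S. Fu, S. Gong, P. Shi, Analytical pursuit-evasion game strategy in arbitrary Keplerian reference orbits, arXiv:2411.15912 (2024).
\bibitem{iskender} O. B. Iskender, Convex pursuit-evasion games for spacecraft proximity operations on circular and elliptical orbits, arXiv:2609.14337 (2026).
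\bibitem{eddy} D. Eddy, M. Al-Husseini, M. J. Kochenderfer, Where planning changes the outcome of orbital games, arXiv:2610.37686 (2026).
\bibitem{pontani} M. Pontani, B. A. Conway, Numerical solution of the three-dimensional orbital pursuit-evasion game, J. Guid. Control Dyn. 32 (2009) 474--487.
\bibitem{horie} K. Horie, A numerical analysis for pursuit-evasion games under the Stackelberg equilibrium, arXiv:2604.17742 (2026).
\bibitem{venigalla} C. Venigalla, D. J. Scheeres, Delta-V-based analysis of spacecraft pursuit-evasion games, J. Guid. Control Dyn. 44 (2021) 1961--1971.
\bibitem{ma} H. Ma, G. Zhang, Delta-V analysis for impulsive orbital pursuit-evasion based on reachable domain coverage, Aerosp. Sci. Technol. 150 (2024).
\bibitem{morgan} J. A. Morgan, Interception in differential pursuit/evasion games, arXiv:1109.4059 (2011).
\bibitem{cockayne} E. Cockayne, Plane pursuit with curvature constraints, SIAM J. Appl. Math. 15 (1967) 1511--1516.
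\bibitem{bor} G. Bor, C. Jackman, Revisiting Kepler: new symmetries of an old problem, arXiv:2106.02823 (2021).
\bibitem{pm} L. S. Pontryagin, E. F. Mishchenko, The problem of evasion in linear differential games, Differ. Uravn. 7 (1971) 436--445.
\bibitem{bct} B. Bonnard, J.-B. Caillau, E. Tr\'elat, Geometric optimal control of elliptic Keplerian orbits, Discrete Contin. Dyn. Syst. Ser. B 5 (2005) 929--956.
\bibitem{shibata} M. Shibata, A. Ichikawa, Orbital rendezvous and flyaround based on null controllability with vanishing energy, J. Guid. Control Dyn. 30 (2007) 934--945.
\bibitem{marec} J.-P. Marec, \emph{Optimal Space Trajectories}, Elsevier, Amsterdam, 1979.
\end{thebibliography}

\end{document}
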